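# STATIONARY GREEDY CONTROL IS PPAD-HARD FOR RANKS AND FOR EVERY ADMISSIBLE RULE BUT THE MEAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking rewards within a reference population lets a bandit algorithm learn without moment assumptions. A natural extension to reinforcement learning gives each state its own population and favors the action whose return ranks highest there. We prove that finding a stationary policy that is $10^{-4}$-greedy in this sense is PPAD-hard, with two actions and five reward values, although polynomially many samples determine one.

This is one case of a dichotomy. Call a rule for comparing two return distributions *admissible* if it is antisymmetric, respects strict stochastic dominance, and is continuous in a Wasserstein metric of finite order. Fix such a rule and a rational discount factor in $(0,1]$. Either the rule orders distributions by their means, and linear programming applies, or finding an $\varepsilon$-greedy stationary policy is PPAD-hard for a constant $\varepsilon$ depending on the rule and the discount. The hard side includes quantiles, conditional value at risk, clipped returns, and every admissible rule that is continuous in total variation.

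We also give a tractable alternative. With one reference for the whole episode and policies that track accumulated reward, a polynomial-time learner has rank-regret $\widetilde O(T^{2/3}+S\sqrt{AHT})$ in tabular episodic problems with arbitrary real rewards.

## 1 INTRODUCTION

Much of reinforcement learning (RL) alternates between evaluating actions and moving toward those that evaluate best. The usual evaluation is the mean return, which is fragile under heavy tails. For bandits, Anonymous (2027) replaces each reward by its rank in the uniform mixture of the arm distributions and obtains sublinear regret without moments. That paper proposes the same transformation as a preprocessing step for RL and leaves state-dependent references open.

Consider three consecutive, undiscounted chances to stop. Stopping at the first pays 2. Stopping at the second pays 5 with probability $0.4$ and 1 otherwise. Stopping at the third pays 4 with probability $0.6$ and 0 otherwise. Never stopping pays 3. Working backward, stopping outranks continuing with probabilities $0.6$, $0.64$ and $0.6$. A learner that ranks returns separately at each state therefore takes a sure 2 when a sure 3 is available.

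This example uses intransitive dice in the style of Efron (Gardner, 1970), so one might hope that a transitive statistic would behave better. One might also give up optimality and ask only that learning settle on a policy consistent with its own evaluations. *For which ways of comparing returns can such a policy be found efficiently?*

Among admissible rules, and for stationary policies, only the mean ordering qualifies, unless PPAD is solvable in polynomial time (Theorem 4.2). Admissibility asks for antisymmetry, monotonicity and Wasserstein continuity. It does not ask for transitivity, differentiability or any formula. One pair of distributions on which the rule contradicts the mean is enough to encode a PPAD-complete problem in a single-agent Markov decision process (MDP). This holds at constant accuracy, even when episodes last at most $1.01$ steps on average. In particular, every admissible rule that is insensitive to rare outliers is hard.

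The difficulty is to build logic gates from a rule about which almost nothing is known. We place a state at indifference between two rewards with different means, so that a small perturbation decides its choice. Earlier states see that choice through power-law noise, which turns the difference of means into stochastic dominance. Every admissible rule must respond to it. The power-law tail also bounds the influence of all later choices, so the gates can be wired in cycles.

Population-relative feedback remains usable in RL if the reference belongs to the episode. In tabular episodic MDPs with arbitrary real rewards, we give an efficient learner for the probability of matching or beating a reference policy (Theorem 5.1). Its policies depend on time and accumulated reward. For $K$-armed bandits its regret is $\widetilde O(T^{2/3}+\sqrt{KT})$, compared with the uniform bound $\widetilde O(K^{5/6}T^{7/9})$ of Anonymous (2027).

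## 2 RELATED WORK

Borda scores computed from individual observations appear in qualitative dueling bandits (Xu et al., 2019) and in Anonymous (2027). Ordinal RL selects actions by related win-probability scores at each state (Zap et al., 2019). Recent policy-optimization methods use ranks within groups of trajectories (Zhang et al., 2026) or comparisons between trajectory continuations (Yu, 2026). Risk-sensitive distributional RL acts greedily on a distorted expectation of the return (Dabney et al., 2018).

Such rules are known to be dynamically inconsistent, and a greedy policy is a consistent plan in the sense of Strotz (1955). Kupper & Schachermayer (2009) and Marthe et al. (2023) single out expectations and exponential utilities as the criteria compatible with dynamic programming in their settings. Lim & Malik (2022) show that greedy selection by conditional value at risk (CVaR) need not optimize CVaR. Global mean–variance optimization is NP-hard (Mannor & Tsitsiklis, 2011). These results concern optimality. We classify the complexity of reaching any greedy stationary policy, whatever its quality.

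The closest hardness results concern stationary equilibria of general-sum stochastic games (Daskalakis et al., 2023; Jin et al., 2023). There the reduction chooses different rewards for different players. Here there is one reward process, and the same prescribed rule acts at every state. We reduce from PURE-CIRCUIT (Deligkas et al., 2022). The fact that independent noise can turn a larger mean into stochastic dominance is due to Pomatto et al. (2020); see also Tarsney (2018). Lemma A.2 is a quantitative form of it that remains valid under repeated convolution.

Section 5 combines established ideas: augmenting the state by accumulated reward (Bäuerle & Rieder, 2014), optimism (Azar et al., 2017), and rounding monotone value functions (Halman et al., 2009). Bastani et al. (2022) and Wang et al. (2023) give related regret bounds for bounded rewards. Our addition there is a learned reference with no condition on the rewards.

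## 3 SETUP AND OBJECTIVE

An MDP has $S$ states and a terminal symbol $\dagger$. Action $a$ in state $s$ produces a pair (reward, next state) with law $M_{s,a}$. Fix a rational discount $\gamma\in(0,1]$. The MDP has *horizon* $H$ if, from every state and under every policy, the episode ends within $H$ steps with probability at least $1/2$. Episodes then have expected length at most $2H$, and the return $\sum_{t\ge0}\gamma^tr_t$ is almost surely a finite sum. All our MDPs have such a horizon.

For computational statements, $M_{s,a}$ is a finite list of outcomes. Each has a rational probability, a next state and a reward law.

Until Section 5 there are two actions, 0 and 1. A *stationary policy* is a vector $p\in[0,1]^S$ of probabilities of action 1. Let $Z^p_{s,a}$ be the law of the return from taking $a$ in $s$ and then following $p$.

**State-dependent references.** State $s$ is a bandit with arms $Z^p_{s,0}$ and $Z^p_{s,1}$. Score each arm by its expected rank in their uniform mixture, giving half credit to ties. The score of arm 1 minus that of arm 0 is $\Gamma_{\rm rank}(Z^p_{s,1},Z^p_{s,0})$, where
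$$\Gamma_{\rm rank}(P,Q)=\tfrac12\,\mathbb E\operatorname{sign}(X-Y),\qquad X\sim P,\ Y\sim Q\text{ independent}.\tag{1}$$
Any other mixture weights, including the on-policy ones, give the same difference. For continuous laws the scores are those of Anonymous (2027).

**General comparison rules.** For $1\le q<\infty$, let $\overline{\mathcal P}_q$ be the laws with a finite $q$th moment. We use the Wasserstein-$q$ topology: weak convergence together with convergence of $q$th absolute moments. Let $\mathcal P_q\subset\overline{\mathcal P}_q$ contain the laws whose CDF is continuous and strictly increasing on $\mathbb R$.

Write $m(P)$ for the mean and $P+c$ for a translate. Write $P'\succ P$ if $F_{P'}(z)<F_P(z)$ for every $z$.

**Definition 3.1.** A rule $\Gamma:\mathcal P_q^2\to\mathbb R$ is *admissible* if it is continuous, $\Gamma(P,Q)=-\Gamma(Q,P)$, and
$$\Gamma(P,Q)\ge0\ \text{ and }\ P'\succ P\quad\Longrightarrow\quad\Gamma(P',Q)>0.\tag{2}$$

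The order $q$ may be as large as the rule needs. Appendix B checks admissibility for ranks, quantiles, CVaR, trimmed means, utilities of polynomial growth, and standardized differences of means.

**Greedy policies.** The advantage at $s$ is $g_s(p)=\Gamma(Z^p_{s,1},Z^p_{s,0})$. A stationary policy is *$\varepsilon$-greedy* if
$$\max\{g_s(p),0\}-p_s\,g_s(p)\le\varepsilon\qquad\text{for every }s.\tag{3}$$
It is *greedy* if this holds with $\varepsilon=0$. For ranks, the left side of (3) is the one-round rank-regret in the bandit at $s$.

## 4 ANALYSIS OF STATE-DEPENDENT REFERENCES

We treat general rules first and then return to ranks. Appendix A contains all proofs.

### 4.1 THE DICHOTOMY

**Proposition 4.1 (Existence).** *A greedy policy exists for every admissible rule when the MDP has finitely many outcomes with reward laws in $\mathcal P_q$. For $\Gamma_{\rm rank}$, one exists with arbitrary real rewards.*

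The search problem therefore always has a solution. Its difficulty is measured against PPAD, the class for which computing Nash equilibria is complete.

**Theorem 4.2 (Dichotomy).** *Fix a rational $\gamma\in(0,1]$ and an admissible rule $\Gamma$. Exactly one of the following holds.*

*(i) $\Gamma(P,Q)$ always has the sign of $m(P)-m(Q)$. The greedy policies are then the stationary policies that maximize expected return from every state. Given rational reward means, linear programming finds a deterministic one in polynomial time.*

*(ii) $\Gamma$ strictly prefers some law to one with a larger mean. Then, for every $\kappa_0>0$, there are $\varepsilon>0$ and three reward laws such that finding an $\varepsilon$-greedy stationary policy is PPAD-hard. This holds for two-action MDPs that use only these laws and end at each step with probability at least $1-\kappa_0$.*

*The laws in (ii) are two finite Gaussian mixtures and a two-sided Lomax law, all with rational parameters. If $\Gamma$ extends continuously to $\overline{\mathcal P}_q^2$, they can instead be rational and finitely supported.*

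The accuracy and the three laws depend only on $\Gamma$, $\gamma$ and $\kappa_0$. Only the transition graph grows with the input.

**Corollary 4.3 (Robust rules are hard).** *Every admissible rule that is continuous in total variation falls under (ii). This includes ranks and quantiles. CVaR, trimmed means, and continuous nondecreasing non-affine utilities of polynomial growth also fall under (ii), with finitely supported rewards.*

Subtracting a state's mean return and dividing by its standard deviation falls under (i). Replacing that standardized score by a rank moves the problem to (ii).

### 4.2 A SWITCH THAT WORKS FOR EVERY RULE

In our construction, each step continues with probability $\kappa$ and pays noise with law $\Lambda$. Otherwise it ends the episode and pays a reward with law $P_0$ or $P_1$. For independent $W_j\sim\Lambda$ and $R_b\sim P_b$, let $L_{n,b}$ be the law of
$$W_0+\gamma W_1+\dots+\gamma^{n-1}W_{n-1}+\gamma^nR_b .$$
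Suppose that ending at step 0 pays $P_a$, and that ending at step $n\ge1$ pays $P_1$ with probability $x_n$. The return then has law
$$Q_a(x)=(1-\kappa)\Big[P_a+\sum_{n\ge1}\kappa^n\big((1-x_n)L_{n,0}+x_nL_{n,1}\big)\Big].\tag{4}$$
Let $\bar x=(\frac12,\frac12,\dots)$.

**Lemma 4.4 (Switch).** *In case (ii), there are a rational $0<\kappa\le\min\{\kappa_0,\frac12\}$, laws $P_0,P_1,\Lambda$ as in Theorem 4.2, and $\varepsilon>0$ such that, for both $a\in\{0,1\}$ and all $x\in[0,1]^{\mathbb N}$,*
$$\Gamma\big(Q_a(x),Q_{1-a}(\bar x)\big)\ \begin{cases}\ge 8\varepsilon&\text{if }x_1\ge9/16,\\ \le-8\varepsilon&\text{if }x_1\le7/16.\end{cases}\tag{5}$$

Thus the behavior of the next state determines the current choice, whatever happens later. Taking $a=1$ copies that behavior, and taking $a=0$ negates it. The mean has no such switch: indifference between $Q_0(\bar x)$ and $Q_1(\bar x)$ forces $m(P_0)=m(P_1)$, and then $x$ has no effect.

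Two further consequences need no complexity assumption. The second is an application of the result of Pomatto et al. (2020).

**Proposition 4.5.** *For every admissible rule in case (ii):*

*(a) Some three-state MDP has no deterministic greedy policy.*

*(b) In some two-step MDP, the return of every greedy policy is strictly dominated, in the order $\succ$, by that of another stationary policy.*

### 4.3 RANKS: FEW SAMPLES, HARD COMPUTATION

**Theorem 4.6.** *Take $\Gamma=\Gamma_{\rm rank}$, two actions, and any rational $\gamma\in(0,1]$.*

*(a) Finding a $10^{-4}$-greedy stationary policy is PPAD-hard, even if rewards lie in $\{0,\pm\gamma,\pm2\}$ and each step ends the episode with probability at least $27/28$.*

*(b) For rational, finitely supported rewards, with $H$ and $\lceil1/\varepsilon\rceil$ given in unary, finding an $\varepsilon$-greedy stationary policy is in PPAD.*

*(c) For arbitrary real rewards and $\varepsilon,\delta\in(0,1)$, a learner with unlimited computation can find an $\varepsilon$-greedy stationary policy with probability $1-\delta$ from $O\big(H^2(S+\log(1/\delta))/\varepsilon^2\big)$ samples of each $M_{s,a}$.*

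The instances in (a) are easy to simulate. A polynomial-time learner achieving (c) would therefore give randomized polynomial-time algorithms for all of PPAD.

## 5 ALGORITHM: ONE REFERENCE PER EPISODE

Now allow $A$ actions and arbitrary real rewards. Fix a start state and a reference policy $\pi_0$ that the learner can run. Let $G$ be the unknown CDF of its return. A policy $\pi$ with return $Z^\pi$ has score
$$\mu(\pi)=\mathbb E\,G(Z^\pi),$$
its probability of matching or beating an independent reference episode. The rank-regret over $T$ episodes is $R_T=\sum_{k\le T}(\sup_\pi\mu(\pi)-\mu(\pi_k))$. The supremum includes all history-dependent policies.

After accumulating discounted reward $c$ in $t$ steps, a remaining return $z$ is scored by $G(c+\gamma^tz)$. All states then serve the same objective.

Set $\bar H=H\lceil\log_2T\rceil$ and $\eta=1/(\bar HT)$. Let $b(n)=C_0\sqrt{(S+\log(SA\bar HT))/n}$ for a sufficiently large universal constant $C_0$. Write $\lceil\cdot\rceil_\eta$ for rounding up to a multiple of $\eta$.

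**Algorithm 1 (ANCHORED-RANK)**

1. Run $\pi_0$ for $\lceil T^{2/3}\rceil$ episodes. Let $\widehat G$ be the empirical CDF of their returns.
2. Before each later episode, form counts $n_{s,a}$ and empirical laws $\widehat M_{s,a}$. Use the first $\bar H$ steps of each episode played since step 1.
3. Put $V_{\bar H}(s,c)=V_t(\dagger,c)=\widehat G(c)$. For $t=\bar H-1,\dots,0$, compute $V_t(s,c)=\max_aU_t(s,a,c)$, where
$$U_t(s,a,c)=\min\Big\{1,\ \Big\lceil \mathbb E_{(r,s')\sim\widehat M_{s,a}}V_{t+1}(s',c+\gamma^tr)+b(n_{s,a})\Big\rceil_\eta\Big\}.$$
Set $U_t(s,a,\cdot)=1$ if $n_{s,a}=0$.
4. At each step $t<\bar H$, play an action maximizing $U_t$ at the current state and accumulated reward. Act arbitrarily afterward.

**Theorem 5.1.** *For every tabular MDP with known horizon $H$ and arbitrary real rewards, and every $T\ge2$, Algorithm 1 satisfies*
$$\mathbb ER_T=O\Big(T^{2/3}+\sqrt{\big(S+\log(SAHT)\big)\,SAHT\log T}\Big).\tag{6}$$
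*Its planning uses a number of arithmetic operations and comparisons polynomial in $S,A,H,T$.*

For one-step episodes and uniform $\pi_0$, this is the regret studied by Anonymous (2027). The bound is uniform over instances and lowers the exponent of $T$ from $7/9$ to $2/3$.

## 6 DISCUSSION AND CONCLUSION

In a bandit, changing the comparison rule changes only the target arm. In an MDP, each choice alters the distributions that other states compare. For every admissible rule other than the mean ordering, this interaction can encode PPAD-complete problems. It does so even when almost every episode ends after one step.

The result has three limits. First, it is a worst-case statement about stationary policies. With a fixed episode length, backward induction produces time-dependent greedy policies, although Proposition 4.5(b) still applies to them. Second, it concerns rules applied to the law of the return. Transformations of individual rewards and nested risk measures (Ruszczyński, 2010) define other objectives. Third, the rule must accept some power-law tails. This excludes exponential utility, which has an exact Bellman equation when $\gamma=1$ (Howard & Matheson, 1972).

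For population-relative feedback, the placement of the reference decides the outcome. Ranking returns separately at each state leads to a PPAD-hard fixed-point problem. Ranking whole episodes against a fixed reference policy permits efficient tabular learning with no condition on the rewards.

## A DETAILED PROOFS

### A.1 PROOF OF PROPOSITION 4.1 AND THEOREM 4.2(i)

**Existence.** Couple two stationary policies until their actions first differ. The expected episode length is at most $2H$, so
$$d_{\rm TV}(Z^p_{s,a},Z^{p'}_{s,a})\le2H\|p-p'\|_\infty.\tag{7}$$
This makes $g_s$ continuous for ranks.

Now let the reward laws lie in $\mathcal P_q$. At each step, draw independently from every one of them and let $\bar R_t$ be the sum of the absolute values. Under a stationary policy, the sequence of outcomes is independent of these draws. The absolute return is thus stochastically at most $\sum_{t<HN}\bar R_t$, where $N$ is an independent geometric variable with parameter $1/2$.

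This bound has a finite $q$th moment and does not depend on $p$. Hence (7) implies Wasserstein-$q$ continuity. Convolution with the first reward makes each return CDF continuous and strictly increasing. So $g_s$ is well defined and continuous.

By Brouwer's theorem, the map
$$\Phi(p)_s=\min\{1,\max\{0,p_s+g_s(p)\}\}\tag{8}$$
has a fixed point. There, $g_s>0$ forces $p_s=1$ and $g_s<0$ forces $p_s=0$, so the fixed point is greedy. The same argument applies on $\overline{\mathcal P}_q$ when $\Gamma$ extends continuously.

**The mean case.** Suppose $\Gamma$ never strictly prefers a smaller mean. If $m(P)>m(Q)$, choose $c>0$ with $m(P-c)>m(Q)$. Then $\Gamma(P-c,Q)\ge0$, and (2) gives $\Gamma(P,Q)>0$. Antisymmetry handles $m(P)<m(Q)$. Continuity under translation gives $\Gamma(P,Q)=0$ at equal means. Thus exactly one of the conditions opening (i) and (ii) holds.

In case (i), a policy is greedy exactly when its expected returns solve the Bellman optimality equation. Since every policy terminates, this equation has a unique solution, which the usual linear program computes (Puterman, 1994). ∎

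### A.2 THRESHOLD NETWORKS

A PURE-CIRCUIT instance consists of variables and gates, with each variable the output of exactly one gate. Cycles are allowed. The task is to assign values in $\{0,1,\bot\}$ subject to two kinds of constraint.

- A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If either input is 1, the output is 0.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022).

A *threshold network* gives each node $v$ two inputs $u,u'$, possibly equal, a sign $\sigma_v\in\{\pm1\}$, and a threshold $\theta_v\in\{\frac14,\frac34\}$. Given values $p_v\in[0,1]$, put
$$y_v=\tfrac12(p_u+p_{u'}),\qquad \ell_v=\sigma_v(y_v-\theta_v).$$
The vector $p$ *solves* the network if, at every node,
$$\ell_v\ge\tfrac18\Rightarrow p_v\ge\tfrac78,\qquad \ell_v\le-\tfrac18\Rightarrow p_v\le\tfrac18.\tag{9}$$

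**Lemma A.1.** *Solving threshold networks is PPAD-hard.*

*Proof.* Decode $p_v\le\frac18$ as 0, $p_v\ge\frac78$ as 1, and other values as $\bot$.

For the output $v$ of a NOR gate, use $\ell_v=\frac14-y_v$. Two zero inputs give $\ell_v\ge\frac18$. An input equal to 1 gives $y_v\ge\frac7{16}$, so $\ell_v\le-\frac3{16}$.

For a PURIFY gate with input $u$ and outputs $v,w$, use $\ell_v=p_u-\frac14$ and $\ell_w=p_u-\frac34$. By (9), both outputs copy an input that decodes to 0 or 1. Moreover, $p_u\ge\frac12$ makes $v$ decode to 1, and $p_u\le\frac12$ makes $w$ decode to 0. ∎

It therefore suffices to construct an MDP, with a state for each node, in which every stationary policy satisfies
$$\ell_v\ge\tfrac18\Rightarrow g_v\ge8\varepsilon,\qquad \ell_v\le-\tfrac18\Rightarrow g_v\le-8\varepsilon.\tag{10}$$
Indeed, (3) and (10) imply (9).

### A.3 SMOOTHING BY POWER-LAW NOISE

**Lemma A.2.** *Let $P_0,P'$ be finite Gaussian mixtures with $m(P_0)<m(P')$. For $\alpha\in[0,1]$, put*
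$$P_1=(1-\alpha)P'+\alpha(P_0+1).\tag{11}$$
*There are a two-sided Lomax law $\Lambda\in\mathcal P_q$ with integer parameters and constants $B,C$, all independent of $\alpha$, such that $D_n=F_{L_{n,0}}-F_{L_{n,1}}$ satisfies*
$$0<D_n(z)\le BC^{n-1}D_1(z)\qquad(z\in\mathbb R,\ n\ge1).\tag{12}$$

*Proof.* Let $h=F_{P_0}-F_{P_1}$. Then
$$\int h=m(P_1)-m(P_0)\ge\Delta:=\min\{m(P')-m(P_0),1\}>0.$$
Also $|h|\le\bar h:=|F_{P_0}-F_{P'}|+|F_{P_0}-F_{P_0+1}|$. The function $\bar h$ decays faster than every power.

Fix an integer $\nu>q+1$, and give $\Lambda$ the density
$$f(z)=\frac{\nu-1}{2\lambda}\Big(1+\frac{|z|}{\lambda}\Big)^{-\nu}.$$
Put $\omega(y)=(1+|y|/\lambda)^\nu-1$. By dominated convergence, we can choose an integer $\lambda$ with $\int\bar h\,\omega\le\Delta/2$.

**One convolution.** Let $0<\beta\le1$. By the triangle inequality, $f(z-\beta y)/f(z)$ lies between $(1+\omega(y))^{-1}$ and $1+\omega(y)$. Hence $|f(z-\beta y)-f(z)|\le\omega(y)f(z)$.

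The CDF of $W_0+\beta R_0$ minus that of $W_0+\beta R_1$ is
$$K_\beta(z)=\beta\int f(z-\beta y)h(y)\,dy.$$
With $B'=\int\bar h+\Delta/2$, it follows that
$$\tfrac12\beta\Delta f(z)\le K_\beta(z)\le\beta B'f(z).\tag{13}$$

**Further convolutions.** We claim that, for $0<\beta\le1$ and $W\sim\Lambda$,
$$\mathbb Ef(z-\beta W)\le Cf(z),\qquad C=2^\nu+4^\nu.\tag{14}$$
If $|z|\le\lambda$, the left side is at most $f(0)\le2^\nu f(z)$.

Suppose $|z|>\lambda$. The event $|\beta W|\le|z|/2$ contributes at most $f(z/2)\le2^\nu f(z)$. At any $y$ with $|y|>|z|/2$, the density of $\beta W$ is at most
$$f(0)\beta^{\nu-1}(\lambda/|y|)^\nu\le f(0)(2\lambda/|z|)^\nu\le4^\nu f(z).$$
Since $\int f(z-y)\,dy=1$, the remaining event contributes at most $4^\nu f(z)$. This proves (14).

Finally, $D_n(z)=\mathbb EK_{\gamma^n}\big(z-\sum_{j=1}^{n-1}\gamma^jW_j\big)$. By (13) and $n-1$ applications of (14),
$$0<D_n\le\gamma B'C^{n-1}f,\qquad D_1\ge\tfrac12\gamma\Delta f.$$
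Take $B=2B'/\Delta$. ∎

### A.4 PROOF OF LEMMA 4.4

In case (ii), there are laws with $\Gamma(P_0,P')>0$ and $m(P_0)<m(P')$. Both conditions are open. Finite Gaussian mixtures with rational parameters are dense in $\mathcal P_q$, so we may take $P_0$ and $P'$ of that form. Define $P_1$ by (11), and take $\Lambda$ from Lemma A.2.

**Continuity.** Give $[0,1]^{\mathbb N}$ the product topology, in which it is compact. For $\kappa\in[0,\frac12]$, the law (4) is jointly continuous in $(x,\kappa,P_0,P_1,\Lambda)$, with the laws ranging over $\overline{\mathcal P}_q$. To see this, note that each $L_{n,b}$ is continuous in $(P_b,\Lambda)$. Its $q$th moment is at most $(n\|W_0\|_q+\|R_b\|_q)^q$. The tails of the series therefore vanish locally uniformly, both in mass and in $q$th moment.

**Indifference.** Put $\psi_\kappa(\alpha)=\Gamma(Q_1(\bar x),Q_0(\bar x))$. As $\kappa\to0$,
$$\psi_\kappa(0)\to\Gamma(P',P_0)<0,\qquad \psi_\kappa(1)\to\Gamma(P_0+1,P_0)>0.$$
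The second inequality follows from $\Gamma(P_0,P_0)=0$ and (2). Choose a rational $0<\kappa\le\min\{\kappa_0,\frac12\}$ so small that $\psi_\kappa(0)<0<\psi_\kappa(1)$ and
$$B\sum_{n\ge2}(\kappa C)^{n-1}<\tfrac18.\tag{15}$$
Choose $\alpha$ with $\psi_\kappa(\alpha)=0$. By antisymmetry,
$$\Gamma(Q_a(\bar x),Q_{1-a}(\bar x))=0\qquad\text{for }a=0,1.\tag{16}$$

**The first coordinate decides.** From (4),
$$F_{Q_a(\bar x)}-F_{Q_a(x)}=(1-\kappa)\sum_{n\ge1}\kappa^n\big(x_n-\tfrac12\big)D_n .$$
By (12) and (15), $\sum_{n\ge2}\kappa^n|x_n-\frac12|D_n<\kappa D_1/16$ at every point.

If $x_1\ge9/16$, it follows that $Q_a(x)\succ Q_a(\bar x)$. Then (2) and (16) give $\Gamma(Q_a(x),Q_{1-a}(\bar x))>0$.

If $x_1\le7/16$, then $Q_a(\bar x)\succ Q_a(x)$. A nonnegative value of $\Gamma(Q_a(x),Q_{1-a}(\bar x))$ would contradict (16) by (2), so the value is negative.

**A uniform margin.** The sets $\{x_1\ge9/16\}$ and $\{x_1\le7/16\}$ are compact. The strict inequalities therefore hold with a uniform margin, and they persist under small perturbations of $(P_0,P_1,\Lambda)$. In particular, we may replace $\alpha$ by a nearby rational. If $\Gamma$ extends continuously to $\overline{\mathcal P}_q^2$, we may instead replace the three laws by nearby rational, finitely supported laws. In either case, let $8\varepsilon$ be a positive rational below the resulting margin. ∎

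### A.5 PROOFS OF THEOREM 4.2(ii), COROLLARY 4.3 AND PROPOSITION 4.5

**The reduction.** Take the parameters of Lemma 4.4. Given a threshold network, create one state for each node and three *constant states*, labeled $\frac14,\frac12,\frac34$.

Every action ends the episode with probability $1-\kappa$. At a node, action $a$ then pays a reward with law $P_a$. At constant state $c$, either action then pays $P_1$ with probability $c$ and $P_0$ otherwise.

With probability $\kappa$, the action pays an independent reward with law $\Lambda$ and the episode continues. The next state is chosen as follows.

- A constant state returns to itself.
- At node $v$, the *reading action* is 1 if $\sigma_v=1$, and 0 otherwise. It moves to each of the two inputs with probability $\frac14$, and to constant state $1-\theta_v$ with probability $\frac12$.
- The other action at $v$ moves to constant state $\frac12$.

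Fix any stationary policy $p$. The termination coins and the noise rewards are independent of the choices of states and actions. Hence the reading action $a$ has return law $Q_a(x)$ for some sequence $x$ with
$$x_1=\tfrac12y_v+\tfrac12(1-\theta_v)=\tfrac12+\tfrac12\sigma_v\ell_v .$$
The other action has return law $Q_{1-a}(\bar x)$. By antisymmetry,
$$g_v=\sigma_v\,\Gamma\big(Q_a(x),Q_{1-a}(\bar x)\big).$$
Now (5) gives (10) for both values of $\sigma_v$. The construction takes polynomial time, so Lemma A.1 proves hardness. ∎

**Corollary 4.3.** Take any $P\in\mathcal P_q$, so that $\Gamma(P+1,P)>0$. The laws
$$P^{(n)}=(1-\tfrac1n)P+\tfrac1n(P+2n)$$
converge to $P$ in total variation and have mean $m(P)+2$. If $\Gamma$ is continuous in total variation, then $\Gamma(P+1,P^{(n)})>0$ for large $n$. This is case (ii). Appendix B treats the named rules. ∎

**Proposition 4.5.** For (a), apply the reduction to one node that reads itself, with $\ell_v=\frac14-p_v$. Only the constant states $\frac12$ and $\frac34$ are needed. By (10), $p_v=0$ gives $g_v>0$, and $p_v=1$ gives $g_v<0$.

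For (b), take $P_0,P',\Lambda$ from the start of A.4. The first step pays $\Lambda$ under either action. The second step offers terminal rewards $P_0$ and $P'$. Every greedy policy chooses $P_0$. Lemma A.2 with $\alpha=0$ gives $D_1>0$, so choosing $P'$ yields a strictly dominating return. ∎

### A.6 PROOF OF THEOREM 4.6

**(a) Hardness.** Let $\kappa=1/28$ and $b_v=\kappa\sigma_v(1-\theta_v)$. At node $v$, action 0 ends the episode with reward 0. Action 1 has the following outcomes.

- It ends the episode with reward $\pm2$, with respective probabilities $(1-\kappa\pm b_v)/2$.
- With probability $\kappa$, it pays $-\sigma_v\gamma$ and moves to a uniformly chosen input $u$.

Then $2g_v$ is the expected sign of the return of action 1. The terminal outcomes contribute $b_v$.

After a move to $u$, the return is $\gamma(-\sigma_v+Z)$, where $Z$ is the return from $u$. If $u$ plays 0, its sign is $-\sigma_v$. If $u$ plays 1, the terminal outcomes at $u$ contribute $b_u$ to the expected sign, and continuation contributes at most $\kappa$ in absolute value. Since $|b_u|+\kappa\le7\kappa/4=1/16$,
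$$2g_v=b_v-\kappa\sigma_v(1-y_v)+\kappa e_v=\kappa(\ell_v+e_v),\qquad |e_v|\le\tfrac1{16}.$$
When $|\ell_v|\ge\frac18$, the advantage has the sign of $\ell_v$ and magnitude at least $1/896>8\cdot10^{-4}$. This is (10).

**(b) Membership.** Integrating mid-CDFs gives
$$|\Gamma_{\rm rank}(P,Q)-\Gamma_{\rm rank}(P',Q')|\le\|F_P-F_{P'}\|_\infty+\|F_Q-F_{Q'}\|_\infty.\tag{17}$$
By (7), the map $\Phi$ in (8) is $(1+4H)$-Lipschitz. Since $|g_s|\le1$, the left side of (3) is at most $|\Phi(p)_s-p_s|$.

To evaluate $\Phi$, fix $\xi$ with $1/\xi$ an integer. Start from point masses at zero and apply $k=H\lceil\log_2(1/\xi)\rceil$ distributional Bellman backups. After each, round every CDF up to multiples of $\xi/k$.

A backup mixes translated and rescaled laws, so it does not increase uniform CDF error. Rounding therefore costs at most $\xi$ in total, and truncating the episode costs at most $\xi$. Each stored law has at most $k/\xi$ atoms, located at discounted sums of at most $k$ input rewards.

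By (17), $\Phi$ can thus be evaluated to any inverse-polynomial accuracy in polynomial time. Finding an approximate fixed point of such a Lipschitz map is in PPAD, through Sperner's lemma (Papadimitriou, 1994).

**(c) Samples.** Let $\|M-M'\|_\uparrow$ be the largest difference of expectations over functions $v(r,s')\in[0,1]$ that are nondecreasing in $r$. Each such function is an average of indicators of its superlevel sets. These sets consist of one half-line for each $s'$, so their class has VC dimension $S+1$.

The VC bound and bounded differences (Devroye & Lugosi, 2001) show that $n$ samples give, with probability $1-\delta$,
$$\|\widehat M-M\|_\uparrow=O\Big(\sqrt{(S+\log(1/\delta))/n}\Big).\tag{18}$$
By a union bound, the stated sample size makes this error at most $\xi=\varepsilon/(4H)$ for all state–action pairs. The next-state laws are then within $\xi$ in total variation. Hence the empirical MDP ends within $H$ steps with probability at least $1/4$, and it has horizon $3H$.

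Fix a stationary policy, a first state and action, and a level $z$. Along a true episode, track the probability that the return would exceed $z$ if all remaining steps used the empirical MDP. This probability is nondecreasing in accumulated reward. Its conditional expectation therefore changes by at most $\xi$ per step. At termination it is the indicator that the true return exceeds $z$.

The true and empirical return CDFs thus differ by at most $2H\xi$. By (17), the advantages differ by at most $\varepsilon$. A greedy policy of the empirical MDP exists by Proposition 4.1. The left side of (3) is 1-Lipschitz in $g_s$, so this policy is $\varepsilon$-greedy in the true MDP. ∎

### A.7 PROOF OF THEOREM 5.1

**Reference and truncation.** Let $J(\pi)$ be the expectation of $\widehat G$ at the return truncated after $\bar H$ steps. An episode lasts longer than this with probability at most $1/T$. Hence, for every policy,
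$$|J(\pi)-\mu(\pi)|\le\|\widehat G-G\|_\infty+1/T.$$
The DKW inequality (Massart, 1990) gives $\mathbb E\|\widehat G-G\|_\infty=O(T^{-1/3})$. The reference episodes and the replacement of $\mu$ by $J$ together cost $O(T^{2/3})$.

**Optimism.** Apply (18) to each prefix, of length at most $\bar HT$, of each pair's sample stream. With probability at least $1-1/T$, we have $\|\widehat M_{s,a}-M_{s,a}\|_\uparrow\le b(n_{s,a})$ throughout. The complementary event adds at most 1 to the expected regret.

By backward induction, every $V_t$ is nondecreasing in $c$ and takes values in $[0,1]$. On the good event, with $b(0)=\infty$,
$$0\le U_t(s,a,c)-\mathbb E_{M_{s,a}}V_{t+1}(s',c+\gamma^tr)\le\min\{1,2b(n_{s,a})\}+\eta.\tag{19}$$
The left inequality makes $V_t(s_t,c_t)$ a supermartingale under every policy. Thus $V_0(s_0,0)\ge\sup_\pi J(\pi)$. Telescoping the right inequality along the policy $\pi_k$ that is played gives
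$$\sup_\pi J(\pi)-J(\pi_k)\le\frac1T+\mathbb E_{\pi_k}\sum_{t<\bar H}\min\{1,2b(n_{s_t,a_t})\},$$
where the sum stops at termination.

**Summation.** Each pair has at most $2\bar H$ counted visits in episodes that begin with $n_{s,a}<\bar H$. Any other visit, say the $j$th, has $j\le2n_{s,a}$, so $b(n_{s,a})\le\sqrt2\,b(j)$. By Cauchy–Schwarz, the sum over all episodes is
$$O\Big(SA\bar H+\sqrt{\big(S+\log(SA\bar HT)\big)SA\bar HT}\Big).$$
Regret is at most $T$, and $\min\{T,SA\bar H\}\le\sqrt{SA\bar HT}$. The first term can therefore be absorbed, which proves (6).

**Computation.** Every stored function is a nondecreasing, right-continuous step function of $c$ with at most $\bar HT$ jumps. A backup averages at most $\bar HT$ translates of such functions. Sorting their jump locations computes the average, the rounding and the maximum in polynomial time. ∎

## B ADMISSIBLE RULES

A statistic $\rho$ defines the rule $\Gamma(P,Q)=\rho(P)-\rho(Q)$, which is antisymmetric.

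**Ranks and reweighted ranks.** Let $w$ be continuous and strictly increasing on $[0,1]$, and let $G=(F_P+F_Q)/2$. On $\mathcal P_1$,
$$\Gamma(P,Q)=\int w(G)\,d(P-Q)=2\int_0^1w-2\int w(G)\,dQ.$$
This increases strictly when $F_P$ decreases everywhere. It is weakly continuous, because weak convergence to a continuous CDF is uniform. It is therefore admissible and continuous in total variation. Taking $w(u)=u$ gives (1).

**Quantiles.** For $u\in(0,1)$, the statistic $F_P^{-1}(u)$ is weakly continuous on $\mathcal P_1$ and strictly increasing under $\succ$. Its rule is admissible and continuous in total variation.

**Utilities.** Let $\rho(P)=\int\phi\,dP$, where $\phi$ is continuous, nondecreasing and non-affine, with $|\phi(z)|=O(1+|z|^q)$. Clipping and signed logarithms are examples. This statistic is continuous on $\overline{\mathcal P}_q$. If $P'\succ P$, then $\rho(P')-\rho(P)=\int(F_P-F_{P'})\,d\phi>0$.

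**CVaR and trimmed means.** Let $\rho(P)=\int_0^1F_P^{-1}(u)w(u)\,du$, where $w$ is a bounded, nonuniform probability density. This statistic is continuous on $\overline{\mathcal P}_1$ and strictly increasing under $\succ$.

In each of the last two families, $\rho$ distinguishes some two-point law from the point mass at its mean. Adding the same small Gaussian noise to both gives laws in $\mathcal P_q$ with equal means and $\Gamma\ne0$. Case (i) therefore fails, and Theorem 4.2(ii) applies with finitely supported rewards.

**Standardized means.** Dividing $m(P)-m(Q)$ by the standard deviation of $(P+Q)/2$ gives a continuous antisymmetric rule on $\mathcal P_2$. It has the sign of the mean difference, so it is admissible and falls under case (i).
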